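\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath, amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\cI}{{\cal I}}
\newcommand{\tmin}{t_{\min}}
\newcommand{\tmax}{t_{\max}}
\newcommand{\Bridge}{\textsc{Bridge}}
\newcommand{\Push}{\textsc{Push}}

\title{Solving Convex Problems with Linear Ascending Constraints\\ at the Cost of a Single Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact methods for minimizing a separable convex function of $n$ variables under linear ascending constraints reduce the problem to equations in one multiplier. The equations solved by the dual method of Wang \cite{wang} contain $O(n^2)$ terms in total. The best previous bound, due to Vidal, Jaillet and Maculan \cite{vjm}, is $O(n\log n)$. We give a randomized dual method that always returns the optimal solution and needs, in expectation, only $O(n)$ terms and $O(n)$ further operations. It makes no assumption on the algebraic form of the objective. We then prove that every deterministic method needs $\Omega(n\log n)$ terms. The complexity of the problem in this model is therefore $\Theta(n)$ with randomization and $\Theta(n\log n)$ without it.
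\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper concerns the exact solution of the problem
\begin{eqnarray*}
\mbox{\bf (P)}\qquad \mbox{minimize}_{\vec y} & \sum_{i=1}^n f_i(y_i) & \\
\mbox{subject to} & \sum_{i=1}^k y_i\le A_k, & \forall k=1,\dots,n-1\\
& \sum_{i=1}^n y_i \le (=)\ A_n & \\
& 0\le y_i\le\beta_i, & \forall i=1,\dots,n,
\end{eqnarray*}
where $A_k=\sum_{i=1}^k\alpha_i$ and all $\alpha_i\ge0$. Replacing $\beta_i$ by $\min\{\beta_i,A_n\}$, we take the $\beta_i$ to be finite. As in \cite{wang}, each $f_i$ is strictly convex and continuously differentiable on $[0,\beta_i]$, with derivative $g_i$. Let $\cI$ be the cost of solving the Lagrangian equation of a problem with $n$ variables and \emph{one} sum constraint. The main theorem of \cite{wang} solves the inequality form of {\bf (P)} with at most $n$ such equations, at a total cost of $O(n^2\log n+n\cI)$. The decomposition method of \cite{vjm} lowers the cost to $O(\cI\log n)$. We prove two results.
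\begin{enumerate}
\item We give a randomized dual method that solves either form of {\bf (P)} exactly at expected cost $O(\cI)$ (Theorem \ref{thm:upper}). Thus $n$ ascending constraints cost only a constant factor more than one.
\item We show that no deterministic method that accesses the objective through evaluations and equations can remove the logarithmic factor (Theorem \ref{thm:lower}). Among such methods, that of \cite{vjm} is optimal within a factor of two in the number of terms.
\end{enumerate}

\subsection{The Computational Model}
\label{sec:model}

For a real number $t$, which we call a \emph{price}, let
\[
H_i(t)=\arg\min_{0\le y\le\beta_i}\{f_i(y)-ty\}.
\]
This function is continuous and nondecreasing. It equals $0$ for $t\le g_i(0)$, $\beta_i$ for $t\ge g_i(\beta_i)$, and $g_i^{-1}(t)$ in between. By an \emph{equation} we mean
\begin{equation}\label{eq:equation}
\sum_{i\in J}\max\bigl\{\underline y_i,\ \min\{H_i(t),\overline y_i\}\bigr\}=\gamma
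\end{equation}
in the unknown $t$, where $J\subseteq\{1,\dots,n\}$ and $0\le\underline y_i\le\overline y_i\le\beta_i$. Its \emph{length} is $|J|$. Its roots are the optimal multipliers for minimizing $\sum_{i\in J}f_i(y_i)$ subject to $\sum_{i\in J}y_i=\gamma$ and $\underline y_i\le y_i\le\overline y_i$. The equations of \cite{wang} have this form with the original bounds. We also use narrower bounds, as \cite{vjm} does.

Like the earlier exact methods, we assume a solver that returns an exact root when one exists. The \emph{work} of an algorithm is the total length of its equations, plus the number of evaluations of $H_i$ or $g_i$, plus the number of elementary operations (arithmetic, comparisons, memory accesses and random choices).

To convert work into time, suppose that an equation of length $k$ costs at most $\cI(k)$, that $\cI(k)/k$ is nondecreasing, and that any other operation costs at most $\cI(1)$. With $\cI=\cI(n)$, work $W$ then costs at most $(W/n)\,\cI$.

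\subsection{Applications}

Problem {\bf (P)} models inventory decisions with downward substitution \cite{wang}, power allocation in communication systems \cite{ps,as}, and project crashing and vessel speed optimization \cite{vjm}. In many of these models a sum of the $H_i$ has no convenient closed form. One example is the inventory model of \cite{wang} with a different demand distribution for each grade. Another is the test objective $f_i(y)=y^4/4+v_iy$ of \cite{ps}. A group of variables then cannot be replaced by a few aggregate coefficients, and every variable is paid for again in each equation that contains it. This is the reason for measuring equations by their length.

\subsection{Literature Review}

Padakandla and Sundaresan \cite{ps} solve the problem with $O(n^2)$ equations, and Wang \cite{wang} with at most $n$. In both methods an equation may have length $n$. The closest work to ours is that of Vidal, Jaillet and Maculan \cite{vjm}. When only $m$ of the sum constraints are present, their recursion has $1+\lceil\log_2m\rceil$ levels, and each level solves single-constraint problems on disjoint sets of variables. The total length is thus at most $n(1+\lceil\log_2m\rceil)$. Vidal, Gribel and Jaillet \cite{vgj} extend the method to two-sided constraints with the same logarithmic factor. We know of no better reduction for general objectives; see the surveys in \cite{as,sgh}.

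Linear time was known for objectives of the special form $\sum_id_i\phi(y_i/d_i)$ without upper bounds, where the solution is a taut string (see \cite{as}). The scaling method of Hochbaum \cite{hochbaum} addresses a different question. It returns integer or $\epsilon$-accurate solutions, in time that depends on $\log(A_n/\epsilon)$.

Several ingredients of our method come from earlier work. The tightening of the right-hand sides, and the use of solved subproblems as bounds in one equation, are from \cite{vjm}. Our subroutine applies Chan's randomized optimization technique \cite{chan}, in which a cheap test allows one to recurse on only a few of a constant number of subproblems. The subroutine plays the role of the bridge computation in the convex hull algorithm of Kirkpatrick and Seidel \cite{ks}. Our stack of blocks resembles that of the pool adjacent violators method \cite{bcu}.

Using a linear-cost bridge in the usual divide and conquer scheme would still give $O(n\log n)$ work. The new ingredient is a sweep that skips ahead by as many variables as it has just had to revisit. The sweep has linear cost, and it fixes at least a third of the variables.

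\subsection{Structure of the paper}

Section \ref{sec:method} presents the randomized method and its analysis. Section \ref{sec:lower} proves the lower bound. Section \ref{sec:conclusion} lists some open questions.

\section{A Randomized Dual Method}
\label{sec:method}

We begin by normalizing the problem, which we assume to be feasible. Let $\tmax=0$ if the last constraint is an inequality, and $\tmax=\max_ig_i(\beta_i)$ if it is an equality. Let $\tmin=\min\{\tmax,\min_ig_i(0)\}$. Define
\[
A'_0=0,\qquad A'_k=\min\{A_k,\ A'_{k-1}+H_k(\tmax)\},\qquad h_k(t)=H_k(t)-(A'_k-A'_{k-1}).
\]
This takes $O(n)$ work. Since $A'_{k-1}\le A_{k-1}\le A_k$, we have $0\le A'_k-A'_{k-1}\le H_k(\tmax)$. Hence each $h_k$ is continuous and nondecreasing, with
\begin{equation}\label{eq:signs}
h_k(\tmin)\le0\le h_k(\tmax).
\end{equation}

For integers $a\le b$, we write $[a,b]$ for the \emph{indices} $a,\dots,b$ and $(a,b]$ for the \emph{variables} $a+1,\dots,b$. A \emph{price vector} for $(a,b]$ is a sequence $\tmin\le\theta_{a+1}\le\dots\le\theta_b\le\tmax$ such that, for all $k\in(a,b]$,
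\begin{equation}\label{eq:kkt}
\sum_{i=a+1}^kh_i(\theta_i)\le0,\qquad\mbox{with equality if $k=b$ or $\theta_k<\theta_{k+1}$.}
\end{equation}
These are KKT conditions for the normalized problem. The following standard fact is proved in Appendix \ref{app:kkt}.

\begin{lemma}\label{lem:kkt}
If $\theta$ is a price vector for $(0,n]$, then $y_i=H_i(\theta_i)$ is the optimal solution of {\bf (P)}.
\end{lemma}

Let $S_k(t)=\sum_{i=1}^kh_i(t)$, with $S_0=0$. An index $k\in[a,b]$ is a \emph{peak} of $[a,b]$ at price $t$ if $S_k(t)=\max_{j\in[a,b]}S_j(t)$. Only the differences $S_j-S_a$ matter here, so all peaks at a given price can be found with $O(b-a+1)$ work. For $j<k$, the function $S_k-S_j$ is nondecreasing. Therefore, if $k$ is a peak of $[a,b]$ at $t$, then
\begin{eqnarray}
S_k(t')\ge S_j(t') && \mbox{for $j\in[a,k]$ and $t'\ge t$,}\label{eq:left}\\
S_k(t')\ge S_j(t') && \mbox{for $j\in[k,b]$ and $t'\le t$.}\label{eq:right}
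\end{eqnarray}
A \emph{block} of $[a,b]$ is a triple $(u,v,t)$ such that $u\le v$ are both peaks of $[a,b]$ at $t$. It \emph{covers} the variables $(u,v]$, and $v$ is its \emph{right end}.

The algorithm keeps a stack of blocks of a growing prefix $[0,p]$. Consecutive blocks may leave uncovered variables between them, and these are solved at the end. New blocks are found by a subroutine $\Bridge(a,c,b,t)$. Its input satisfies $a<c\le b$, and $a$ is a peak of $[a,b]$ at $t\in[\tmin,\tmax]$. It returns a root $\tau\in[t,\tmax]$ of
\begin{equation}\label{eq:D}
D(\cdot)=\max_{k\in[c,b]}S_k(\cdot)-\max_{k\in[a,c-1]}S_k(\cdot).
\end{equation}
Thus some block of $[a,b]$ with price $\tau$ covers variable $c$. We call $b-a$ the \emph{size} of the call.

\medskip\noindent\hrulefill\\
{\bf Algorithm 1}

\medskip\noindent{\bf Step 0: Initialization.} Put the block $(0,0,\tmin)$ on an empty stack. Set $p=0$ and $\ell=0$.

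\medskip\noindent{\bf Step 1: Main Loop.} Below, $\Push(\tau)$ denotes the following operation. Let $e$ be the right end of the top block, find the smallest peak $u$ and the largest peak $v$ of $[e,p']$ at $\tau$, and put $(u,v,\tau)$ on the stack.

\smallskip\noindent{\bf WHILE} $p<n$
\begin{itemize}
\item[(a)] Set $s=\min\{\max\{\ell,1\},\,n-p\}$ and $p'=p+s$.
\item[(b)] For $d=s,2s,4s,\dots$, take the lowest block on the stack whose right end $v$ satisfies $v\ge p-d$, and let $t$ be its price. Test whether $v$ is a peak of $[v,p']$ at $t$. At the first success, stop and set $\tau=\Bridge(v,p+1,p',t)$.
\item[(c)] Remove all blocks with price greater than $\tau$. Perform $\Push(\tau)$, and set $\ell=p-u$, where $(u,v,\tau)$ is the new block.
\item[(d)] As long as the top block has right end $e<p'$, let $t$ be its price and perform $\Push\bigl(\Bridge(e,\ e+\lceil(p'-e)/2\rceil,\ p',\ t)\bigr)$.
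\item[(e)] Set $p\leftarrow p'$.
\end{itemize}
{\bf END WHILE}

\medskip\noindent{\bf Step 2: Output.} Let the stack be $(u_j,v_j,t_j)$, $j=0,\dots,L$, from bottom to top. For $j=1,\dots,L$, set $\theta_i=t_j$ for $i\in(u_j,v_j]$. For the \emph{gap} $(v_{j-1},u_j]$, compute a price vector recursively and project each entry onto the real interval from $t_{j-1}$ to $t_j$. Return $\theta$ and $y_i=H_i(\theta_i)$.

\noindent\hrulefill\medskip

A recursive call on $(a,b]$ runs Algorithm 1 on the functions $h_{a+1},\dots,h_b$, which again satisfy (\ref{eq:signs}). It does nothing if $a=b$. The subroutine uses the constant $r=2^{15}$.

\medskip\noindent\hrulefill\\
{\bf Subroutine} $\Bridge(a,c,b,t)$

\medskip\noindent{\bf Step 0: Initialization.} Set $t^-=t$, $t^+=\tmax$ and $N=b-a$. If $D$ vanishes at $t^-$ or $t^+$, return that price. Split each of $[a,c-1]$ and $[c,b]$ into at most $r$ runs of at most $\lceil N/r\rceil$ consecutive indices. For each pair $\pi$ consisting of a left run $[a_1,a_2]$ and a right run $[b_1,b_2]$, define
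\[
D_\pi(\cdot)=\max_{k\in[b_1,b_2]}S_k(\cdot)-\max_{k\in[a_1,a_2]}S_k(\cdot).
\]

\noindent{\bf Step 1: Main Loop.} Repeat the following \emph{round}.
\begin{itemize}
\item Call a pair \emph{live} if $D_\pi(t^-)<0<D_\pi(t^+)$. Choose a live pair uniformly at random.
\item For its two runs, compute price vectors $\theta$ for $(a_1,a_2]$ and for $(b_1,b_2]$ by recursive calls to Algorithm 1. Find a root $\tau$ of
\begin{equation}\label{eq:pair}
\sum_{i\in(a_1,a_2]}h_i(\min\{\tau,\theta_i\})+\sum_{i\in(a_2,b_1]}h_i(\tau)+\sum_{i\in(b_1,b_2]}h_i(\max\{\tau,\theta_i\})=0.
\end{equation}
\item If $D(\tau)=0$, return $\tau$. If $D(\tau)<0$, set $t^-=\tau$. Otherwise set $t^+=\tau$.
\end{itemize}
\hrulefill\medskip

Equation (\ref{eq:pair}) has the form (\ref{eq:equation}), with $\overline y_i=H_i(\theta_i)$ in the first sum, $\underline y_i=H_i(\theta_i)$ in the third, and all other bounds unchanged. Our main result is the following.

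\begin{theorem}\label{thm:upper}
For every feasible instance of {\bf (P)}, and whichever roots the solver returns, Algorithm 1 terminates with the optimal solution. Its expected work is $O(n)$, with an absolute constant. In particular, its expected cost is $O(\cI)$.
\end{theorem}

The proof is by induction on $n$. In Propositions \ref{prop:bridge}--\ref{prop:sweep} we therefore assume that calls of Algorithm 1 on fewer than $n$ variables terminate and return price vectors. The first proposition concerns the subroutine.

\begin{proposition}\label{prop:bridge}
A call of $\Bridge$ of size $N\le n$ returns a root of $D$ in $[t,\tmax]$. It makes at most $r^2$ rounds, and at most $146$ rounds in expectation. A round makes two recursive calls, each on fewer than $N/r$ variables, and does $O(N)$ other work.
\end{proposition}

Its proof uses the following lemma, a dual version of the bound tightening in \cite{vjm}.

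\begin{lemma}\label{lem:envelope}
If $\theta$ is a price vector for $(a,b]$, then for every $t$,
\begin{eqnarray}
\max_{k\in[a,b]}S_k(t)-S_a(t)&=&\sum_{i\in(a,b]}h_i(\max\{t,\theta_i\}),\label{eq:env1}\\
S_b(t)-\max_{k\in[a,b]}S_k(t)&=&\sum_{i\in(a,b]}h_i(\min\{t,\theta_i\}).\label{eq:env2}
\end{eqnarray}
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:envelope}:} By (\ref{eq:kkt}), $\sum_{i\in(a,b]}h_i(\theta_i)=0$. So for each $k\in[a,b]$, the right side of (\ref{eq:env1}) equals
\[
\sum_{i\in(a,b]}\bigl(h_i(\max\{t,\theta_i\})-h_i(\theta_i)\bigr)\ \ge\ \sum_{i\in(a,k]}\bigl(h_i(t)-h_i(\theta_i)\bigr)\ \ge\ S_k(t)-S_a(t).
\]
The first inequality uses monotonicity and the second uses (\ref{eq:kkt}). Both are equalities when $k$ is the last variable with $\theta_k\le t$, or $k=a$ if there is none. This proves (\ref{eq:env1}). Summing the identity $h_i(\min\{t,\theta_i\})+h_i(\max\{t,\theta_i\})=h_i(t)+h_i(\theta_i)$ then gives (\ref{eq:env2}). $\hfill\Box$

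\medskip\noindent{\bf Proof of Proposition \ref{prop:bridge}:} The functions $D$ and $D_\pi$ are continuous and nondecreasing, since each is a maximum of minima of differences $S_k-S_j$ with $j<k$. The input condition gives $D(t)\le0$, and (\ref{eq:signs}) gives $D(\tmax)\ge0$. Hence $D(t^-)<0<D(t^+)$ at the start of every round.

A live pair always exists. Take a left run that contains a peak of $[a,c-1]$ at $t^-$, and a right run that contains a peak of $[c,b]$ at $t^+$. For this pair, $D_\pi(t^-)\le D(t^-)<0$ and $D_\pi(t^+)\ge D(t^+)>0$.

For a live pair, the roots of $D_\pi$ form a nonempty closed interval $R_\pi$ strictly between $t^-$ and $t^+$. By Lemma \ref{lem:envelope}, the left side of (\ref{eq:pair}) is $D_\pi(\tau)$. So (\ref{eq:pair}) is solvable and $\tau\in R_\pi$. After the update, $\pi$ is no longer live and no new pair has become live. Thus the subroutine returns within $r^2$ rounds.

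Suppose that a round starts with $M$ live pairs and chooses $\pi$. If it sets $t^-=\tau$, then every pair $\sigma$ that stays live has $\min R_\sigma>\min R_\pi$. If it sets $t^+=\tau$, then every such pair has $\max R_\sigma<\max R_\pi$. Sorting the pairs by $\min R_\sigma$ shows that at most $M/4$ choices of $\pi$ admit $3M/4$ or more pairs of the first kind. The same holds for the second kind. So with probability at least $1/2$, given the past, the round either returns or leaves fewer than $3M/4$ live pairs. Since $(3/4)^{73}r^2<1$, there are at most $73$ such rounds. The expected number of rounds is therefore at most $146$.

Finally, each recursive call has at most $\lceil N/r\rceil-1<N/r$ variables, and (\ref{eq:pair}) has length at most $N$. Evaluating $D$ and all the $D_\pi$ at one price takes $O(N+r^2)=O(N)$ work. $\hfill\Box$

\medskip
The next proposition gives the invariant of the main loop. Condition (iii) says that no gap is longer than its distance from $p$. It is what keeps the cost of looking back proportional to $\ell$.

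\begin{proposition}\label{prop:loop}
After Step 0 and after each iteration of Step 1 of Algorithm 1, the stack $(u_j,v_j,t_j)$, $j=0,\dots,L$, satisfies the following conditions:
\begin{itemize}
\item[(i)] every entry is a block of $[0,p]$, the bottom entry is $(0,0,\tmin)$, and $v_L=p$;
\item[(ii)] $v_{j-1}\le u_j<v_j$ and $t_{j-1}\le t_j\le\tmax$ for $j\ge1$;
\item[(iii)] $u_j-v_{j-1}\le p-u_j$ for $j\ge1$.
\end{itemize}
In each iteration, the block pushed in (c) covers $(p-\ell,p+1]$ and all variables covered by the removed blocks. The calls of $\Bridge$ have total size at most $4(s+\ell)$, and the work outside these calls is $O(s+\ell)$. In the last two sentences, $p$ is the value before (e) and $\ell$ is the value set in (c).
\end{proposition}

\noindent{\bf Proof of Proposition \ref{prop:loop}:} The conditions hold after Step 0. Assume that they hold at the start of an iteration, and define the nondecreasing function
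\[
\Delta(t)=\max_{k\in[p+1,p']}S_k(t)-\max_{k\in[0,p]}S_k(t).
\]

\emph{Part (b).} By (i), a block on the stack with price $t$ passes the test if and only if $\Delta(t)\le0$. This holds if and only if it is also a block of $[0,p']$. The bottom block passes by (\ref{eq:signs}). So the search stops, and the input of $\Bridge$ is valid. Since $\tau\ge t$, (\ref{eq:left}) shows that the maximum of $S_k(\tau)$ over $[v,p]$ equals the maximum over $[0,p]$. Hence $\Delta(\tau)=0$.

\emph{Part (c).} The blocks that are kept have prices at most $\tau$, where $\Delta\le0$. So they are blocks of $[0,p']$, and they include the bottom block. Let $e$ be the right end of the highest of them. By (\ref{eq:left}), $S_e(\tau)\ge S_k(\tau)$ for all $k\le e$. Thus the peaks of $[e,p']$ at $\tau$ are peaks of $[0,p']$. As $\Delta(\tau)=0$, the new block $(u,v,\tau)$ has $u\le p<v$, and so it covers $(p-\ell,p+1]$.

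If no block is removed, then $e=u=p$ and $\ell=0$. Otherwise let $(\hat u,\hat v,\hat t)$ be the lowest removed block. Since $\tau<\hat t$, (\ref{eq:right}) gives $S_{\hat u}(\tau)\ge S_k(\tau)$ for all $k\in[\hat u,p]$. Because $u\le p$ is the smallest peak and $\hat u\ge e$, it follows that $u\le\hat u$. So the new block covers everything that the removed blocks covered. By (iii),
\[
u-e\le\hat u-e\le p-\hat u\le p-u=\ell.
\]
In both cases the new block satisfies (ii) and (iii), and
\begin{equation}\label{eq:lookback}
p-e\le2\ell.
\end{equation}

Once $d\ge p-e$, the block tested in (b) is one of those that are kept, and it passes. By (\ref{eq:lookback}), the last value of $d$ is therefore at most $\max\{s,4\ell\}$. The call of $\Bridge$ in (b) has size at most $s+d\le2s+4\ell$. The right ends on the stack are distinct, so locating and testing a block takes $O(d)$ work. These costs form a geometric series with sum $O(s+\ell)$. Part (c) takes $O(p'-e)=O(s+\ell)$ work.

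\emph{Part (d).} Now let $e$ be the right end of the current top block, which is a block of $[0,p']$, and let $c=e+\lceil(p'-e)/2\rceil$. The input of $\Bridge$ is valid, and the returned price is at least that of the top block. By (\ref{eq:left}), the pushed triple $(u,v,\tau)$ is a block of $[0,p']$, and $e\le u<c\le v$. Hence
\[
u-e\le c-1-e\le p'-c\le p'-u\qquad\mbox{and}\qquad p'-v\le(p'-e)/2.
\]
The first chain is (iii) for the new value of $p$. The second inequality shows that each call has at most half the size of the preceding one. The first call has size at most $s$, so (d) has total size at most $2s$ and does $O(s)$ other work. It ends with $v_L=p'$. Increasing $p$ preserves (iii) for the older blocks. Adding the sizes from (b) and (d) gives $4(s+\ell)$. $\hfill\Box$

\medskip
We can now see the effect of the step rule in (a). An expensive iteration is paid for by the long step that follows it. That step may leave variables uncovered, but the expensive iteration has itself covered a comparable number.

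\begin{proposition}\label{prop:sweep}
In every execution of Step 1 of Algorithm 1, the calls of $\Bridge$ have total size at most $16n$, and the work outside them is $O(n)$. At most $2n/3$ variables lie in the gaps of the final stack.
\end{proposition}

\noindent{\bf Proof of Proposition \ref{prop:sweep}:} Number the iterations $1,\dots,T$. In iteration $k$, let $p_k$ be the initial value of $p$, and let $s_k$ and $\ell_k$ be the values set in (a) and (c). The sets $Q_k=(p_k,p_k+s_k]$ partition the variables, so $\sum_ks_k=n$. For $k\le T-2$, iteration $k+1$ is not the last, and so $s_{k+1}=\max\{\ell_k,1\}\ge\ell_k$. The last two values of $\ell_k$ are at most $n$ each. Thus $\sum_k(s_k+\ell_k)\le4n$, and the first claim follows from Proposition \ref{prop:loop}.

By the same proposition, variables covered by one block remain covered by one block at all later times. So some block $B_k$ of the final stack covers $(p_k-\ell_k,p_k+1]$. In particular, the first variable of every $Q_k$ is covered, and $Q_1$ has no other variable. If $Q_{k+1}$ meets a gap, then $s_{k+1}\ge2$, and so $s_{k+1}\le\ell_k$. In this case we charge $Q_{k+1}$ to $B_k$, which covers more than $\ell_k\ge|Q_{k+1}|$ variables.

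No block is charged three times. Indeed, suppose that $Q_{k+1}$ and $Q_{k'+1}$ are charged to the same block, with $k'\ge k+2$. That block covers $p_k+1$ and $p_{k'}+1$, and hence all of $Q_{k+1}$. This is impossible, because $Q_{k+1}$ meets a gap. The number of uncovered variables is therefore at most twice the number of covered ones. $\hfill\Box$

\medskip\noindent{\bf Proof of Theorem \ref{thm:upper}:} We show by induction on $n$ that Algorithm 1 returns a price vector with expected work at most $Cn$, for a constant $C$ fixed below. The case $n=0$ is trivial. For $n\ge1$, all recursive calls have fewer than $n$ variables, so the algorithm terminates.

Consider a gap $(a,b]=(v_{j-1},u_j]$, and let $\theta$ be its price vector before the projection. By condition (i), $a$ is a peak of $[a,b]$ at $t_{j-1}$, and $b$ is a peak of $[a,b]$ at $t_j$. Lemma \ref{lem:envelope} gives
\[
\sum_{i\in(a,b]}h_i(\max\{t_{j-1},\theta_i\})=\sum_{i\in(a,b]}h_i(\min\{t_j,\theta_i\})=0=\sum_{i\in(a,b]}h_i(\theta_i).
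\]
By monotonicity, the three sums agree term by term. So the projection changes no value $h_i(\theta_i)$. It also preserves the order of the prices and keeps equal prices equal. Hence it yields a price vector for the gap.

On $(u_j,v_j]$ the constant $t_j$ is a price vector, because $u_j$ and $v_j$ are peaks at $t_j$. The concatenation of all these price vectors is nondecreasing by (ii), and its partial sums in (\ref{eq:kkt}) vanish at every junction. It is therefore a price vector for $(0,n]$, and the output is optimal by Lemma \ref{lem:kkt}.

It remains to bound the work. By Proposition \ref{prop:bridge} and the induction hypothesis, a call of $\Bridge$ of size $N$ has expected work at most $(c_1+292\,C/r)N$, conditionally on everything before the call. Here $c_1$ is an absolute constant. The bounds of Proposition \ref{prop:sweep} hold in every execution. So for an absolute constant $c_2$ that does not depend on $C$, the expected total work is at most
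\[
c_2n+\Bigl(\frac{16\cdot292}{2^{15}}+\frac23\Bigr)Cn\ \le\ c_2n+\frac56\,Cn .
\]
Taking $C=6c_2$ completes the induction. $\hfill\Box$

\medskip
We close this section with two comments. First, the order $O(n)$ cannot be improved, since the output has $n$ entries. Note also that {\bf (P)} with $\alpha_2=\dots=\alpha_n=0$ is itself a single-constraint problem. Theorem \ref{thm:upper} saves a factor of at least $n$ over the bound of \cite{wang}, and a factor of $\log n$ over that of \cite{vjm}.

Second, the gain is asymptotic. We have not optimized the constants, and those in the proof are far too large to imply an advantage over \cite{vjm} at practical sizes.

\section{A Lower Bound for Deterministic Methods}
\label{sec:lower}

In this section we show that Theorem \ref{thm:upper} needs randomization. The lower bound holds in a model more generous than that of Section \ref{sec:model}. A \emph{deterministic method} knows $\alpha$ and $\beta$, may compute without limit, and learns about the objective through two kinds of queries. It may evaluate $f_i$, $g_i$ or $H_i$ at any point, free of charge. It may also submit any equation (\ref{eq:equation}) and receive the whole set of its roots. On every instance, it must stop after finitely many queries and output the optimal solution.

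Let $m$ be a power of two, and let $n=qm$ for an integer $q\ge2$. Set $\beta_i=2$ for all $i$. Set $\alpha_i=q$ if $i\equiv1\pmod q$, and $\alpha_i=0$ otherwise. The sum constraints then reduce to the $m$ constraints $\sum_{i\le k}y_i\le k$ for $k\in K_0=\{q,2q,\dots,n\}$.

\begin{theorem}\label{thm:lower}
For these constraints and every deterministic method, there is an objective on which the method solves equations of total length at least $n\bigl(1+\frac12\log_2m\bigr)$.
\end{theorem}

For $q=2$ the bound is $\Omega(n\log n)$. For every such $q$ and $m$, it is at least half of the length $n(1+\log_2m)$ used in \cite{vjm}.

The proof uses the following objectives. An \emph{instance} is a family $H=(H_1,\dots,H_n)$ of continuous, strictly increasing maps from the real interval $[-2,0]$ onto $[0,2]$, extended by constants on both sides. It defines $g_i=H_i^{-1}$ and
\begin{equation}\label{eq:f}
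f_i(y)=\int_0^yg_i(x)\,dx=y\,g_i(y)-\int_{-2}^{g_i(y)}H_i(t)\,dt.
\end{equation}
These $f_i$ are strictly convex, continuously differentiable and strictly decreasing. The last constraint is active at the optimum, since otherwise some variable after the last active constraint could be increased. So the two forms of {\bf (P)} have the same solution, and we work with the inequality form.

For an open real interval $U\subseteq(-2,0)$, write $H'\sim_UH$ if, for every $i$, the functions $H'_i$ and $H_i$ agree outside $U$ and have the same integral over $U$. This relation is transitive, and it is preserved when $U$ is enlarged. For a vector $z$, let $Z_k=\sum_{i\le k}z_i$. For $K\subseteq K_0$, let
\[
F_K=\{z\in(0,2)^n:\ Z_k=k\mbox{ for }k\in K,\ \ Z_k<k\mbox{ for }k\in K_0\setminus K\}.
\]
Every point of $F_K$ is feasible. We need two lemmas.

\begin{lemma}\label{lem:move}
Let $H$ be a piecewise linear instance and let $t\in U$. For every $(t',z')$ close enough to $(t,H(t))$, there is a piecewise linear instance $H'\sim_UH$ with $H'(t')=z'$.
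\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:move}:} Choose a continuous piecewise linear $\psi$ that vanishes outside $U$, equals $1$ near $t$, and has integral $0$. Put $H'_i=H_i+(z'_i-H_i(t'))\psi$. The finitely many slopes of $H_i$ on $[-2,0]$ are positive, so $H'_i$ is strictly increasing there when the coefficient of $\psi$ is small. $\hfill\Box$

\begin{lemma}\label{lem:face}
If $K\ne\emptyset$, $-2<t<0$ and $z=H(t)\in F_K$, then the optimal solution $y$ for $H$ has $y_1=z_1$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:face}:} Let $\lambda_k\ge0$ be KKT multipliers of the sum constraints, and put $\theta_i=-\sum_{k\ge i}\lambda_k$, with $\theta_{n+1}=0$. Then $y_i=H_i(\theta_i)$. Suppose that $\theta_j<t$ for some $j$, and take the last such $j$. Then $\lambda_j>0$, so $\sum_{i\le j}y_i=A_j\ge Z_j$. But $y_i<z_i$ for all $i\le j$, a contradiction. Hence $y\ge z$. For $k\in K$ we have $\sum_{i\le k}y_i\le k=Z_k$, which forces $y_1=z_1$. $\hfill\Box$

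\medskip\noindent{\bf Proof of Theorem \ref{thm:lower}:} For $k\in K_0$, let $w(k)$ be $q$ times the largest power of two that divides $k/q$. Put $w(0)=\infty$. Each of the $\log_2m$ weights below $n$ contributes $n/2$ in total, and $w(n)=n$. Thus
\begin{equation}\label{eq:weights}
\sum_{k\in K_0}w(k)=n\bigl(1+\tfrac12\log_2m\bigr).
\end{equation}

An adversary answers the queries. It maintains a piecewise linear instance $H$, an open interval $U$, a price $t\in U$ and a set $K\subseteq K_0$, with two properties:
\begin{itemize}
\item $z=H(t)$ lies in $F_K$;
\item all answers given so far are correct for every instance $H'\sim_UH$.
\end{itemize}
Initially $H_i(t)=t+2$ on $[-2,0]$, $U=(-2,0)$, $t=-1$ and $K=K_0$.

By Lemma \ref{lem:move}, the adversary may make any sufficiently small change to $(t,z)$ while keeping the second property. It may also shrink $U$ around $t$. Since $q\ge2$, some direction has all coordinates nonzero and leaves $Z_k$ fixed for every $k\in K_0$. Moving along it, the adversary can keep $z$ in $F_K$ and make every coordinate avoid a given finite set of values. There are two kinds of queries.

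\begin{itemize}
\item Case 1: The method evaluates $f_i$, $g_i$ or $H_i$ at a point $x$. The adversary arranges that $t\ne x$ and $z_i\ne x$, and answers according to $H$. It then shrinks $U$ so that $x\notin U$ and $x\notin H_i(U)$. By (\ref{eq:f}) and the definition of $\sim_U$, the answer is the same for all $H'\sim_UH$.

\item Case 2: The method submits an equation. Write it as $E(H(\cdot))=\gamma$, where $E(z)=\sum_{i\in J}\max\{\underline y_i,\min\{z_i,\overline y_i\}\}$. The adversary first arranges that no $z_i$ with $i\in J$ equals $\underline y_i$ or $\overline y_i$. Let $J'=\{i\in J:\underline y_i<z_i<\overline y_i\}$. Near $z$, the function $E$ equals $\sum_{i\in J'}z_i$ plus a constant.

If $J'\ne\emptyset$, take a maximal run $(a,b]$ of consecutive variables in $J'$. If one of $a$ and $b$ is outside $K\cup\{0\}$, call it $k$. Otherwise let $k$ be one of $a$ and $b$ of least weight, and delete $k$ from $K$. In the latter event both $a$ and $b$ are multiples of $w(k)$, so
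\begin{equation}\label{eq:charge}
|J|\ge b-a\ge w(k).
\end{equation}
In both events $k\ge1$. The adversary now lowers $Z_k$ by a small $\delta>0$ and keeps all other partial sums fixed. The new $z$ lies in $F_K$ for the current $K$. Exactly one of $k$ and $k+1$ belongs to $J'$, so $E(z)$ changes by $\pm\delta$. The adversary chooses $\delta$ so that $E(z)\ne\gamma$. If $J'=\emptyset$, it makes no further move.

It then answers according to $H$. It shrinks $U$ so that, on the closure of $U$, the function $E(H(\cdot))-\gamma$ has no root (if $J'\ne\emptyset$) or is constant (if $J'=\emptyset$). For any $H'\sim_UH$, the function $E(H'(\cdot))$ is nondecreasing and agrees with $E(H(\cdot))$ outside $U$, in particular at the ends of $U$. So the set of roots is the same for $H'$.
\end{itemize}

The method cannot stop while $K\ne\emptyset$. Indeed, a small move within $F_K$ changes $z_1$ and keeps all answers correct. By Lemma \ref{lem:face}, this gives two instances with the same answers and different optimal solutions.

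Nor can the queries continue forever with $K\ne\emptyset$. Let $H^j$ and $U_j$ be the instance and the interval after query $j$. The adversary may shrink $U_j$ so that it and all the $H^j_i(U_j)$ have length at most $1/j$. Later instances differ from $H^j$ only on $U_j$, and there by at most $1/j$. So the $H^j$ converge uniformly to a continuous nondecreasing $H^\infty$. Every nondegenerate subinterval of $[-2,0]$ has a nondegenerate subinterval outside some $U_j$, on which $H^\infty=H^j$. Hence $H^\infty$ is strictly increasing and is an instance. It satisfies $H^\infty\sim_{U_j}H^j$ for all $j$, so the method would never stop on it.

Thus $K$ becomes empty after finitely many queries. On the instance held at that moment, the method makes exactly these queries first. Each equation deletes at most one element of $K$, so (\ref{eq:weights}) and (\ref{eq:charge}) give the bound. $\hfill\Box$

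\medskip
Theorem \ref{thm:lower} concerns exact solutions for objectives accessed through queries. It does not restrict approximate methods, or methods for a fixed parametric family of objectives.

\section{Conclusions}
\label{sec:conclusion}

We have determined how much equation solving is needed to minimize a separable strictly convex function under linear ascending constraints. A randomized method needs linear work, the same order as for one constraint. A deterministic method needs an additional logarithmic factor. Two questions remain. One is whether linear expected work is also possible for general objectives under the two-sided constraints of \cite{vgj}. The other is whether a variant of Algorithm 1 with small constants is competitive in practice.

\appendix

\section{Proof of Lemma \ref{lem:kkt}}
\label{app:kkt}

Let $x$ be the optimal solution of {\bf (P)}, and let $X_k$ and $Y_k$ be the partial sums of $x$ and $y$. We first note that $x_i\le H_i(\tmax)$ for all $i$. In the equality form this holds because $H_i(\tmax)=\beta_i$. In the inequality form, a larger $x_i$ could be lowered to $H_i(0)$, which would keep feasibility and reduce the objective. Together with $X_k\le A_k$, this gives $X_k\le A'_k$ by induction on $k$.

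By (\ref{eq:kkt}), $Y_k\le A'_k\le A_k$ for all $k$, and $Y_n=A'_n$. In the equality form, $A_n=X_n\le A'_n\le A_n$, so $Y_n=A_n$. Hence $y$ is feasible. Since $y_i$ minimizes $f_i(y)-\theta_iy$ over $[0,\beta_i]$, summation by parts gives
\[
\sum_{i=1}^n\bigl(f_i(x_i)-f_i(y_i)\bigr)\ \ge\ \sum_{i=1}^n\theta_i(x_i-y_i)=\theta_n(X_n-Y_n)+\sum_{k=1}^{n-1}(\theta_k-\theta_{k+1})(X_k-Y_k).
\]
If $\theta_k<\theta_{k+1}$, then $Y_k=A'_k\ge X_k$. So every term of the last sum is nonnegative. The term $\theta_n(X_n-Y_n)$ is zero in the equality form. In the inequality form it is nonnegative, because $\theta_n\le0$ and $X_n\le Y_n$. Thus $y$ is optimal. $\hfill\Box$

\end{document}
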